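\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\best}{top}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{The Assignment Problem in Generic Large Markets:\\ Efficiency, Strategyproofness, and Equal Treatment\\ with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sethuraman and Ye showed that, with four or more agents, no random assignment mechanism is strategyproof, ordinally efficient, and treats equals equally, even if the agents differ only in their indifferences. We show that in a generic large market this conflict can be confined to profiles of vanishing probability. Fix any domain of weak or strict preferences over a fixed set of objects, whose capacities sum to the number $n$ of agents and grow in proportion to it. We construct mechanisms that are strategyproof and ordinally efficient at every profile and have the following property. If preferences are drawn independently from a common distribution then, for almost every distribution, equals are treated exactly equally with probability tending to one. On the same event, envy is $O(1/n)$ and the outcome is within $O(1/n)$ of the extended probabilistic serial outcome. The mechanisms do not depend on the distribution. Examples with three objects and uniform preferences show that the exceptional profiles cannot be removed, and that the order of the envy bound cannot be improved.
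\end{abstract}

\section{Introduction}
In the assignment problem each agent is to receive one object, money cannot be used, and lotteries are the means of being fair. One would like a mechanism to be strategyproof, to be ordinally efficient, and to treat agents with the same preferences equally. Bogomolnaia and Moulin~\cite{BM01} proved that these requirements are incompatible with four or more agents. Each standard mechanism gives up one of them. \emph{Random Priority} (RP) is not ordinally efficient. The \emph{Probabilistic Serial} (PS) mechanism is not strategyproof, and neither is its extension to weak preferences, the EPS mechanism~\cite{KS06}. Serial dictatorship does not treat equals equally.

Our starting point is the note of Sethuraman and Ye~\cite{SY}. When unit-length jobs differ only in their deadlines, PS has all three properties~\cite{BM02}. Sethuraman and Ye considered the slightly larger \emph{uniform} domain, in which the agents share an order on the objects but have private indifference classes, and found that the impossibility returns. Their proof links eight profiles and shows that something must fail at one of them. It leaves little hope for a solution by restricting preferences. It does not say, however, how common the failure has to be.

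In this paper we take up that question in markets with many copies of each object. There the inefficiency of RP and the manipulability of PS are known to become small~\cite{CK10,KM10}. The unfairness of serial dictatorship does not: two identical agents at opposite ends of the queue are treated very differently in a market of any size. One might suspect that exact efficiency and exact strategyproofness always force this kind of outcome. They do not. We show that:
\begin{itemize}
\item For a fixed set of objects and any preference domain, there are mechanisms that are strategyproof and ordinally efficient at \emph{every} profile, and treat equals \emph{exactly} equally with probability tending to one. On the same event, envy and the distance from the EPS outcome are $O(1/n)$. Here the capacities sum to the number $n$ of agents and grow in proportion to it, and preferences are drawn independently from a common distribution outside a set of measure zero. The mechanisms do not know the distribution (Theorem~\ref{thm:main}).
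\item With three objects, uniform preferences, and suitable capacities, neither fairness guarantee can be made perfect. Every strategyproof and ordinally efficient mechanism treats two equals differently by a constant at some profile, however large the market (Theorem~\ref{thm:worst}). For a suitable distribution, every such mechanism has envy of order at least $1/n$ with probability at least $1/2-o(1)$ (Theorem~\ref{thm:envy}).
\end{itemize}
The probabilities in these statements are over preference profiles. The first result is an existence theorem, and the market sizes it needs are very large. It does not cover markets in which the number of distinct objects grows with $n$.

Although the first result holds on every domain, its proof rests on uniform preferences. Serial dictatorship and EPS both present the agents with a shrinking chain of menus. All agents weakly prefer a larger menu to a smaller one, so their preferences over the chain are uniform, whatever their preferences over the objects. This makes the market-clearing equations triangular. We use the triangular form to build \emph{trades}: changes in the agents' access to the menus that balance at every profile, and in which no agent's access depends on her own report. One trade takes serial dictatorship close to EPS, and a second makes it exactly symmetric at most profiles.

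The closest earlier results concern large markets. Che and Kojima~\cite{CK10} showed that RP and PS are asymptotically equivalent, and Liu and Pycia~\cite{LP} extended the equivalence to a wide class of mechanisms. Kojima and Manea~\cite{KM10} showed that an agent with a given utility function reports truthfully under PS once there are enough copies; see also~\cite{AB19,Ng26}. Hashimoto~\cite{Ha18} approximates mechanisms for infinite markets by exactly feasible and incentive compatible ones. These papers relax efficiency or incentives, whereas we keep both exact. The known structural results on exactly efficient mechanisms, for strict preferences and single copies, point toward dictatorship. Harless and Phan~\cite{HP22} showed that the orders differing only in three adjacent positions form a maximal set of priority orders that can be mixed efficiently. Heo, Manjunath, and Alva~\cite{HMA} obtain hierarchies of one or two dictators from a stronger notion of efficiency and further axioms. Nesterov~\cite{Ne17} gives impossibility results for other notions of fairness, and Liu~\cite{Liu20} gives restricted domains on which PS is strategyproof. We know of no earlier exactly strategyproof and ordinally efficient mechanism, on the strict, uniform, or full domain, that is even approximately fair at typical profiles of a generic large market.

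Some of our tools are borrowed. Computing an agent's terms from the reports of the others is standard in large exchange economies~\cite{CH98,Ko02}. Our use of Cramer's rule follows the classical construction of relations among the columns of a matrix~\cite{BR64}. The alternating sum in Theorem~\ref{thm:worst} is the device used to rule out budget balance in Groves mechanisms~\cite{Wa80}.

\section{Preliminaries}

\subsection{Model and Definitions}
There is a set $N=\{1,\dots,n\}$ of agents and a set $O$ of $m$ objects. Object $o$ has $q_o\ge 1$ copies, and $\sum_o q_o=n$. We write $q(T)=\sum_{o\in T}q_o$, and similarly for other vectors. A \emph{domain} $\D$ is any set of at least two weak orders on $O$. Its members are called \emph{types}, and a \emph{profile} is an element $t\in\D^N$. The set of best objects of type $s$ in a nonempty set $M$ is $\best_s(M)$. An \emph{upper set} of $s$ is a set of the form $\{o':o'\succsim_s o\}$. The empirical distribution of the types in $t$ is $\hat p$. The \emph{distance} between two profiles is the number of agents whose reports differ. All norms are maximum norms.

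An \emph{assignment} is a nonnegative matrix $P=(P_i(o))$ with row sums $1$ and column sums $q_o$. Every assignment is a lottery over deterministic ones. A \emph{mechanism} maps each profile to an assignment. Agent $i$ weakly prefers $P$ to $P'$ if $P_i(U)\ge P'_i(U)$ for each of her upper sets $U$, and strictly prefers it if in addition one of these inequalities is strict. Two assignments are \emph{$\varepsilon$-close} if $|P_i(U)-P'_i(U)|\le\varepsilon$ for every agent $i$ and each of her upper sets.

\subsection{Desirable Properties}

\paragraph{Ordinal Efficiency.} An assignment is ordinally efficient if no other assignment is weakly preferred by all agents and strictly preferred by one. A mechanism is ordinally efficient if its outcome is so at every profile.

\paragraph{Envy.} The envy in $P$ is the maximum of $P_{i'}(U)-P_i(U)$ over all agents $i,i'$ and all upper sets $U$ of $i$. An assignment is envy-free when its envy is zero.

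\paragraph{Equal Treatment of Equals.} An assignment treats equals equally if any two agents of the same type have the same probability for each upper set of that type.

\paragraph{Strategyproofness.} A mechanism is strategyproof if, whatever the others report, each agent weakly prefers the outcome of reporting her true type to the outcome of any other report.

\subsection{The EPS Mechanism and Serial Dictatorship}
We describe both mechanisms through one eating process. Its input is a vector $\kappa$ of positive supplies summing to one, and a \emph{stream} $\sigma$, which is a piecewise constant map from $[0,1)$ to distributions on $\D$. At time $x$ there is a \emph{menu} $M\subseteq O$, and type $s$ files \emph{requests} for the set $\best_s(M)$ at rate $\sigma_s(x)$. Let $f(T,x)$ be the mass of requests filed by time $x$ that are contained in $T$. The set $T$ is \emph{tight} if $f(T,x)=\kappa(T)$, and the menu is always the complement of the union of the tight sets.

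A tight set receives no more requests, so $f(T,x)\le\kappa(T)$ throughout. Since $f(\cdot,x)$ is supermodular, a union of tight sets is tight. Also $f(O,x)=x$. The process therefore produces a \emph{chain} and \emph{closing times}
\[
\emptyset=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_{d+1}=O,\qquad 0=\tau_0<\tau_1<\dots<\tau_{d+1}=1,
\]
where $T_k$ is the largest tight set at time $\tau_k$. The menu during $[\tau_{k-1},\tau_k)$ is $M_k=O\setminus T_{k-1}$.

For a profile $t$, take $\kappa=q/n$ and one of two streams.
\begin{enumerate}
\item The constant stream $\hat p$ gives the EPS mechanism of Katta and Sethuraman~\cite{KS06}, with bottlenecks recorded as sets of objects. Every agent spends time $\tau_k-\tau_{k-1}$ on her best objects in $M_k$. For strict preferences this is PS.
\item The stream $\sigma^t$ that puts all its mass on $t_i$ during $[\frac{i-1}{n},\frac in)$ gives serial dictatorship with indifferences~\cite{Sv94}. As capacities are integers, the closing times are multiples of $1/n$. Thus agent $i$ faces a single menu, which depends only on $t_1,\dots,t_{i-1}$.
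\end{enumerate}

\subsection{Offers}
Fix a chain. An \emph{offer} is a vector $\theta\in\mathbb R^d$ with $0\le\theta_1\le\dots\le\theta_d\le1$. With $\theta_0=0$ and $\theta_{d+1}=1$, it stands for the lottery that selects menu $M_k$ with probability $\theta_k-\theta_{k-1}$. Let $r_s(T,\theta)$ be the probability that $\best_s(M)\subseteq T$ when $M$ is drawn from $\theta$. This is an affine function of $\theta$ with coefficients in $\{-1,0,1\}$.

Type $s$ is \emph{active at $k$} if $\best_s(M_k)\subseteq T_k$. For $k\le d$, this says that $s$ strictly prefers choosing from $M_k$ to choosing from $M_{k+1}$. Let $\alpha_k(s)\in\{0,1\}$ indicate activity at $k$. Let $j(s,k)$ be the largest index at most $k$ at which $s$ is active, or $0$ if there is none. Then $\best_s(M_l)\subseteq T_k$ exactly when $l\le j(s,k)$, so
\[
r_s(T_k,\theta)=\theta_{j(s,k)}=:(B(s)\theta)_k\qquad(k=1,\dots,d).
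\]
The $d\times d$ matrix $B(s)$ so defined is lower triangular, with at most one nonzero entry, a $1$, in each row. Its $k$th diagonal entry is $\alpha_k(s)$, and its $k$th column is zero if $\alpha_k(s)=0$. For a distribution $p$ put $B(p)=\sum_s p(s)B(s)$. Let $\bar q=(q(T_1),\dots,q(T_d))$, and call $T$ \emph{intermediate} if $T_{k-1}\subsetneq T\subsetneq T_k$ for some $k\le d+1$.

An assignment \emph{honors} offers $(\theta_i)_{i\in N}$ if each row $i$ can be obtained by drawing a menu $M$ from $\theta_i$ and then an object from $\best_{t_i}(M)$.

\begin{lemma}\label{lem:honor}
Suppose that offers $(\theta_i)_{i\in N}$ satisfy
\begin{align}
\textstyle\sum_i B(t_i)\theta_i&=\bar q,\label{eq:clear}\\
\textstyle\sum_i r_{t_i}(T,\theta_i)&\le q(T)\quad\text{for every intermediate }T.\label{eq:hall}
\end{align}
Then some ordinally efficient assignment honors them.
\end{lemma}
\begin{proof}
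Each agent $i$ and menu $M_l$ give a request $D=\best_{t_i}(M_l)$, whose mass is the probability of $M_l$ under $\theta_i$. Its \emph{level} is the least $k$ with $D\subseteq T_k$, and $k\ge l$. We serve this request from $D\setminus T_{k-1}$. By \eqref{eq:clear}, the requests of level $k$ have total mass $q(T_k\setminus T_{k-1})$. For $A\subseteq T_k\setminus T_{k-1}$, those with $D\setminus T_{k-1}\subseteq A$ have mass at most $q(T_{k-1}\cup A)-q(T_{k-1})=q(A)$. By the fractional form of Hall's theorem, all requests can be served.

Put $\rho(o)=k$ for $o\in T_k\setminus T_{k-1}$. Suppose $i$ receives $o$ for a request $D$ of level $k$ from $M_l$. Any object she strictly prefers to $o$ lies in $T_{l-1}$, and so has smaller $\rho$. Any object tied with $o$ lies in $T_{l-1}\cup D$, and so has no larger $\rho$. If she weakly prefers another lottery, it can be coupled with hers so that its object is always at least as good. Hence an improving assignment would have a strictly smaller expected total of $\rho$. But this total is $\sum_o q_o\rho(o)$ in every assignment.
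\end{proof}

If $P$ honors the offers, then for every $U\subseteq O$
\begin{equation}\label{eq:menu}
P_i(U)\le\Pr_{M\sim\theta_i}[M\cap U\ne\emptyset],\quad\text{with equality if $U$ is an upper set of $t_i$.}
\end{equation}
Consequently, a mechanism that honors offers is strategyproof if no agent's lottery over menus depends on her own report. The right side of \eqref{eq:menu} is $0$, $1$, or a coordinate of $\theta_i$ determined by $U$. So envy is at most $\max_{i,i'}\|\theta_i-\theta_{i'}\|$, and equals with equal offers are treated equally.

EPS gives all agents the offer $(\tau_1,\dots,\tau_d)$, and serial dictatorship offers each agent her own menu with certainty. In both cases $\sum_i r_{t_i}(T,\theta_i)=nf(T,1)$, so \eqref{eq:clear} and \eqref{eq:hall} hold.

\subsection{Regular Markets}
Let $p$ be a distribution on $\D$ with full support, and run the process with supplies $\kappa$ and the constant stream $p$. The pair $(p,\kappa)$ is \emph{regular} if the bottleneck is unique in every round: for each $k\le d+1$, the only set that strictly contains $T_{k-1}$ and is tight at time $\tau_k$ is $T_k$. For strict preferences, this says that no two objects run out together. The pair is \emph{$\gamma$-regular} if, for all $s$ and $k$,
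\[
p(s)\ge\gamma,\qquad \tau_k-\tau_{k-1}\ge\gamma,\qquad f(T,\tau_k)\le\kappa(T)-\gamma\ \text{ whenever } T\supsetneq T_{k-1},\ T\ne T_k .
\]
Every regular pair is $\gamma$-regular for some $\gamma>0$. Note that some type is active at each $k$, because $T_k$ gains requests in round $k$.

\begin{lemma}\label{lem:generic}
For every positive $\kappa$, the pair $(p,\kappa)$ is regular for Lebesgue-almost every distribution $p$ on $\D$.
\end{lemma}
\begin{proof}
Suppose $p$ has full support and $(p,\kappa)$ is not regular. Then some $T$ with $T_{k-1}\subsetneq T\subsetneq T_k$ is tight at $\tau_k$. It was not tight at $\tau_{k-1}$, so some type $s_0$ has $\best_{s_0}(M_k)\subseteq T$. Let $A$ be the set of types that are active at $k$ and have $\best_s(M_k)\not\subseteq T$. The requests contained in $T_k$ but not in $T$ are those filed by the types $s\in A$ between times $\tau_{j(s,k-1)}$ and $\tau_k$. Therefore
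\begin{equation}\label{eq:tie}
\sum_{s\in A}p(s)\,(\tau_k-\tau_{j(s,k-1)})=\kappa(T_k\setminus T).
\end{equation}
Now fix the chain and $T$, and let $p$ range over all distributions with full support. The triangular system $\sum_s p(s)\tau_{j(s,l)}=\kappa(T_l)$, $l=1,\dots,d+1$, defines the $\tau_l$ as rational functions of $p$. Subtracting consecutive equations gives $\sum_s p(s)\alpha_l(s)(\tau_l-\tau_{j(s,l-1)})>0$, so all $\tau_l$ are positive by induction. The $k$th equation then gives $p(s_0)\tau_k\le1$. As $s_0\notin A$, the left side of \eqref{eq:tie} is at most $(1-p(s_0))/p(s_0)$, and so \eqref{eq:tie} fails when $p(s_0)$ is near $1$. Being a nontrivial rational equation, it holds only on a null set. There are finitely many choices of the chain and $T$.
\end{proof}

From now on, constants in $O(\cdot)$ depend only on $m$ and $\gamma$, unless a subscript shows further dependence.

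\begin{lemma}\label{lem:stable}
Let $(p,\kappa)$ be $\gamma$-regular, and let $\delta$ be small enough in terms of $m$ and $\gamma$. Suppose that $\|\kappa'-\kappa\|\le\delta$ and that $|\int_0^x\sigma_s-xp(s)|\le\delta$ for all $x$ and $s$. Then the process for $(\sigma,\kappa')$ has the same chain as the process for $(p,\kappa)$. Their closing times, and their functions $f$, differ by $O(\delta)$.
\end{lemma}
\begin{proof}
Assume inductively that the processes share $T_1,\dots,T_{k-1}$ and close these sets within $O(\delta)$ of each other. Let $g$ and $g'$ be the request masses that would result if each process then kept the menu $M_k$ until time $1$. Then $g'=g+O(\delta)$. After $\tau_{k-1}$, the function $g(T_k,\cdot)$ has slope at least $\gamma$. Hence $g'(T_k,\cdot)$ first reaches $\kappa'(T_k)$ at time $\tau_k+O(\delta)$; for $k=d+1$ it does so at time $1$. Each $g(T,\cdot)$ is nondecreasing with slope at most $1$, so until then every other $T\supsetneq T_{k-1}$ has slack at least $\gamma-O(\delta)>0$. The next set of the second chain is therefore $T_k$. The bound on $f$ follows from the bounds on the closing times.
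\end{proof}

\section{Main Results}
We first construct the mechanisms, and then show that their two remaining defects are unavoidable.

\subsection{Equal Treatment with High Probability}

\begin{theorem}\label{thm:main}
Fix $O$ and $\D$. There are strategyproof and ordinally efficient mechanisms $\varphi^q$, one for each capacity vector $q$, with the following property. Let $q^n$ be capacities for $n$ agents with $q^n/n\to\kappa$, where $\kappa$ is positive. Let the types be drawn independently from $p$, where $(p,\kappa)$ is regular, as it is for almost every $p$. Then, with probability tending to one, $\varphi^{q^n}(t)$
\begin{enumerate}
\item[(a)] treats equals equally;
\item[(b)] has envy at most $C/n$; and
\item[(c)] is $C/n$-close to the EPS assignment at $t$.
\end{enumerate}
The constant $C$ depends only on $m$ and $\min_s p(s)$.
\end{theorem}

The theorem follows from a uniform version.

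\begin{proposition}\label{prop:main}
For every $\gamma\in(0,1)$ there is $n_0(\gamma)$ such that the following holds for all $n\ge n_0(\gamma)$ and all $q$. There is a strategyproof and ordinally efficient mechanism whose outcome satisfies (a)--(c) with probability at least $1-\gamma$, for every $p$ such that $(p,q/n)$ is $\gamma$-regular.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma_n\to0$ so slowly that $n\ge n_0(\gamma_n)$ for all large $n$. Use the mechanism of the proposition with $\gamma_n$ for these $n$, and serial dictatorship for the others. If $(p,\kappa)$ is $\gamma$-regular, then $(p,q^n/n)$ is $\gamma/2$-regular for large $n$ by Lemma~\ref{lem:stable}, and hence is eventually $\gamma_n$-regular.
\end{proof}

The rest of this subsection proves the proposition. Choose integers $R,R^*\ge2$ with
\begin{equation}\label{eq:moduli}
\frac{2m}{R}+\frac{m(2mR+1)}{R^*}<\frac\gamma2 .
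\end{equation}
Then take $\delta$ small in terms of $m,\gamma,R$, and finally take $n$ large in terms of all these parameters. Terms $o(\cdot)$ refer to $n\to\infty$ with the parameters fixed, and are uniform in $q$, $p$, and $t$. The $k$th unit vector of $\mathbb R^d$ is $\e_k$.

\paragraph{Zones and trades.}
Put $\dev(t,p)=\max_{x,s}|\int_0^x\sigma^t_s-xp(s)|$. Then $\|\hat p-p\|\le\dev(t,p)$, and changing one report changes $\dev(t,p)$ by at most $1/n$. Fix a chain, and let $\mathcal R$ be the set of $p$ for which $(p,q/n)$ is $\gamma$-regular with this chain. For $p\in\mathcal R$, let $\tau^p\in\mathbb R^d$ be the vector of closing times, so that $nB(p)\tau^p=\bar q$. For $c=1,\dots,6$ define the \emph{zone}
\[
Z(c)=\{t:\dev(t,p)\le c\delta\text{ for some }p\in\mathcal R\}.
\]
For large $n$, any profile within a bounded distance of $Z(c)$ lies in $Z(c+1)$.

By Lemma~\ref{lem:stable}, both serial dictatorship and EPS have the given chain throughout $Z(6)$. In particular, the zones of different chains are disjoint. For $t\in Z(6)$, let $\theta^0_i(t)$ be the offer to $i$ under serial dictatorship and let $\tau(t)$ be the EPS offer. By the same lemma, each of these two systems of offers satisfies \eqref{eq:hall} with slack $(\gamma-O(\delta))n$. Since $r_s$ is affine,
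\begin{equation}\label{eq:slack}
\text{\eqref{eq:hall} holds if, for some $\beta\in[0,1]$ and all $i$,}\quad \|\theta_i-(1-\beta)\theta^0_i-\beta\tau(t)\|\le\frac{\gamma}{4m}.
\end{equation}

A \emph{field} is a family $\Delta$ of functions $\Delta_i:\D^N\to\mathbb R^d$ such that $\Delta_i$ does not depend on $t_i$. Write
\[
\partial\Delta(t)=\sum_i B(t_i)\Delta_i(t).
\]
A \emph{trade} is a field with $\partial\Delta=0$ at every profile. Trades form a vector space.

For each chain we shall find a trade $\Delta$ that vanishes outside $Z(6)$, and for which the vectors $\theta_i^0+\Delta_i$ are offers satisfying \eqref{eq:hall} on $Z(6)$. They satisfy \eqref{eq:clear} automatically. The mechanism honors these offers on $Z(6)$, using Lemma~\ref{lem:honor}, and is serial dictatorship at profiles that lie in no zone. It is ordinally efficient by Lemma~\ref{lem:honor}.

To see that it is strategyproof, fix $i$ and $t_{-i}$. If $\Delta_i(\cdot,t_{-i})\ne0$ for the trade of some chain, then all the profiles $(s,t_{-i})$ lie in the zone $Z(6)$ of that chain, and $i$ has the same offer at all of them. Otherwise she is offered her serial dictatorship menu at all of them. In both cases \eqref{eq:menu} applies.

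If $d=0$, every agent receives a best object throughout $Z(6)$ under both mechanisms, and (a)--(c) hold there with no trade. So assume $d\ge1$.

\paragraph{From serial dictatorship to approximate fairness.}
The first trade moves all offers toward the EPS offer. The resulting imbalance in $T_k$ is absorbed by agents who stand shortly before or after the point of the queue at which $T_k$ closes.

\begin{lemma}\label{lem:first}
There is a trade $\Delta^1$, vanishing outside $Z(6)$, such that at each $t\in Z(6)$ the vectors $\theta^1_i=\theta^0_i+\Delta^1_i$ are offers and
\[
\theta_i^1=(1-\beta)\theta^0_i+\beta\tau(t)+O(\sqrt\delta).
\]
Here $\beta=\beta(t)\in[0,1]$, and $\beta=1$ on $Z(3)$.
\end{lemma}
\begin{proof}
Let $\mathcal N\subseteq\mathcal R$ be a $\delta$-net of $\mathcal R$ whose size is bounded in terms of $m$ and $\delta$. For $p\in\mathcal N$ put
\[
b_p(t)=\max\{0,\,5-\dev(t,p)/\delta\},\qquad \psi_p=\frac{b_p}{\max\{1,\sum_{p'\in\mathcal N}b_{p'}\}},\qquad \beta=\sum_{p\in\mathcal N}\psi_p .
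\]
Then $\beta\le1$, with equality on $Z(3)$. Changing a bounded number of reports changes $\psi_p$ by $o(1)$.

Fix $p\in\mathcal N$. For $k\le d$, define the sets of agents
\[
\mathcal U_k=\{i:\tau^p_k-\tfrac\gamma3\le\tfrac in\le\tau^p_k-\tfrac\gamma6\},\qquad
\mathcal V_k=\{i:\tau^p_k+\tfrac\gamma6\le\tfrac in\le\tau^p_k+\tfrac\gamma3\}.
\]
These $2d$ sets are disjoint. If $\dev(t,p)\le6\delta$, then by Lemma~\ref{lem:stable} serial dictatorship gives menu $M_k$ to the agents in $\mathcal U_k$ and menu $M_{k+1}$ to those in $\mathcal V_k$. A \emph{team} is a tuple $Q=(u_1,v_1,\dots,u_d,v_d)$ with $u_k\in\mathcal U_k$ and $v_k\in\mathcal V_k$. Call $u_k$ or $v_k$ active if her report is active at $k$, and let $\lambda_Q(t)\in\{0,1\}$ indicate that all members are active. If $\dev(t,p)\le6\delta$, the average of $\lambda_Q(t)$ over all teams is $(1+O(\delta))\Lambda_p$, where
\[
\Lambda_p=\prod_{k=1}^d\Big(\sum_s p(s)\alpha_k(s)\Big)^2\ge\gamma^{2d}.
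\]

\emph{The trade of one team.} We define a trade $X=X^{p,Q}$. For $i\notin Q$, let $\psi_{p,Q,i}(t)$ be the value of $\psi_p$ after the reports of $i$ and of the team are replaced by a fixed type. If it is positive, then $\dev(t,p)\le6\delta$ whatever these agents report. Put
\[
X_i(t)=\lambda_Q(t)\,\psi_{p,Q,i}(t)\,\big(\tau^p-\theta^0_i(t)\big)\qquad(i\notin Q),
\]
read as zero when $\psi_{p,Q,i}(t)=0$. This does not depend on $t_i$.

Suppose all members are active, and let $\xi=\sum_{i\notin Q}B(t_i)X_i$. For $k=1,\dots,d$ in turn, let $z_k$ be the $k$th coordinate of
\[
\xi+\sum_{l<k}\big(B(t_{u_l})X_{u_l}+B(t_{v_l})X_{v_l}\big),
\]
and put $X_{u_k}=-\max\{z_k,0\}\,\e_k$ and $X_{v_k}=\max\{-z_k,0\}\,\e_k$. This cancels the $k$th coordinate and leaves the earlier ones unchanged, so $\partial X(t)=0$.

We claim that $z_k$ is unchanged if $u_k$ or $v_k$ switches to another report that is active at $k$. This is clear if all $\psi_{p,Q,i}$ vanish. Otherwise both profiles have $\dev(\cdot,p)\le6\delta$. By triangularity, the switch can affect $z_k$ only through the first $k$ coordinates of the vectors $\theta^0_i$, that is, through the first $k$ closing times of serial dictatorship. All of these precede the turn of $v_k$, and the first $k-1$ precede the turn of $u_k$. The $k$th is the moment at which the number of requests contained in $T_k$ reaches $q(T_k)$. The request of $u_k$ is contained in $T_k$ under both reports, so this moment does not move either. The claim follows.

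If exactly one member is inactive, give her the vector she would have had with an active report, and give the other members zero. If several are inactive, give all members zero. By the claim, $X$ is a field. An inactive member with index $k$ has a multiple of $\e_k$, and the $k$th column of her matrix is zero. So $\partial X=0$ at these profiles too, and $X$ is a trade.

The trade vanishes unless $\dev(t,p)\le 6\delta$. In that case
\[
\sum_{i\in N}B(t_i)(\tau^p-\theta^0_i)=nB(\hat p)\tau^p-\bar q=O(\delta n).
\]
As $\psi_{p,Q,i}=\psi_p+o(1)$, the vector $\xi$, and hence the vector of each team member, has norm at most $\psi_p(t)\,O(\delta n)+o(n)$.

\emph{Averaging.} Define
\[
\Delta^1=(1-\sqrt\delta)\sum_{p\in\mathcal N}\Lambda_p^{-1}\operatorname*{avg}_{Q}X^{p,Q}.
\]
Fix $t\in Z(6)$ and an agent $i$. For each $p$, she belongs to a fraction $O(1/n)$ of the teams. The teams that do not contain her contribute $\sum_p\beta_{ip}(\tau^p-\theta_i^0)$, where
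\[
0\le\beta_{ip}=(1-\sqrt\delta)(1+O(\delta))\,\psi_p(t)+o(1).
\]
Each team that contains her shifts probability from her serial dictatorship menu to an adjacent menu: from $M_k$ to $M_{k+1}$ if she is $u_k$, and from $M_{k+1}$ to $M_k$ if she is $v_k$. These shifts total $O(\delta)+o(1)$. Altogether, the probability taken from her serial dictatorship menu is at most $1-\sqrt\delta+O(\delta)+o(1)<1$, and no other menu loses probability. So $\theta^1_i$ is an offer. Finally, $\tau^p=\tau(t)+O(\delta)$ for every $p$ that contributes, which gives the stated formula.
\end{proof}

\paragraph{A symmetric field that clears most markets.}
For each $k\le d$, fix a type $s_k$ that is active at $k$. Let $H$ be a set of at least $n/(3m)$ agents, and let $L\ge2$ be an integer. Call a profile \emph{$(H,k,L)$-good} if the number $c(t)$ of agents in $H$ who report $s_k$ is at least $\gamma|H|/2$ and is not divisible by $L$. The next lemma says that, at good profiles, the active agents of $H$ can absorb any imbalance, even one that depends on their own reports.

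\begin{lemma}\label{lem:block}
There are linear operators $W_h$, $h\in H$, on the real functions on $\D^N$ such that:
\begin{enumerate}
\item[(i)] $W_hg$ does not depend on $t_h$.
\item[(ii)] $\sum_{h\in H}\alpha_k(t_h)\,W_hg(t)=g(t)$ at every $(H,k,L)$-good profile.
\item[(iii)] $W_hg(t)$ is a linear combination of values of $g$ at profiles obtained from $t$ by changing at most $L$ reports in $H$. The changes and the coefficients depend only on the reports in $H$, and the absolute values of the coefficients sum to $O_L(1/n)$.
\item[(iv)] If $H=N$ and $g$ depends only on the type counts, then $W_hg(t)$ is a function of the type counts of $t_{-h}$, the same for every $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define $W_hg$ at the profiles with $t_h=s_k$, and extend it by (i). The definition is by downward induction on $c(t)$. If $t$ is not good, put $W_hg(t)=0$. Otherwise put
\[
W_hg(t)=\frac1{c(t)}\Big(g(t)-\sum_{h'\in H:\ t_{h'}\ne s_k}\alpha_k(t_{h'})\,W_{h'}g(s_k,t_{-h'})\Big).
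\]
The profiles $(s_k,t_{-h'})$ have count $c(t)+1$, so the right side is already defined. Summing over the $c(t)$ agents in $H$ who report $s_k$ gives (ii). The recursion stops no later than the next multiple of $L$. If $A_c$ is the largest absolute sum of coefficients at count $c$, then $|H|A_c\le\frac2\gamma(1+|H|A_{c+1})$. This gives (iii). Property (iv) follows by the same induction.
\end{proof}

\begin{lemma}\label{lem:symmetric}
There is a field $\theta^*$ such that:
\begin{enumerate}
\item[(i)] $\theta^*_i(t)=\theta^*_{i'}(t)$ whenever $t_i=t_{i'}$.
\item[(ii)] $\partial\theta^*(t)=\bar q$ if $t$ is $(N,k,R^*)$-good for every $k\le d$.
\item[(iii)] For $t\in Z(2)$, we have $\|\theta^*_i(t)-\tau(t)\|\le C'/n$, where $C'$ depends only on $m$ and a positive lower bound on $\min_s\hat p(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $p$ has full support, $B(p)$ is triangular with positive diagonal. So $F(p)=B(p)^{-1}\bar q/n$ is smooth, and its derivatives of each order are bounded in terms of $m$ and $\min_s p(s)$. On $Z(6)$ we have $\tau(t)=F(\hat p)$ and $\min_s\hat p(s)\ge\gamma/2$. Let $\mathbf 1_s$ be the point mass at $s$. The empirical distribution of $t_{-i}$ is $\hat p_{-i}=\hat p+(\hat p-\mathbf 1_{t_i})/(n-1)$. On $Z(6)$, Taylor's formula gives
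\[
\bar q-\sum_iB(t_i)F(\hat p_{-i})=G(\hat p)+O(1/n),\qquad G(p)=\sum_s p(s)B(s)\,DF(p)(\mathbf 1_s-p).
\]
Start with the field
\[
\theta_i=F(\hat p_{-i})+\tfrac1nB(\hat p_{-i})^{-1}G(\hat p_{-i}),
\]
taken to be zero when $\hat p_{-i}$ lacks full support. It satisfies (iii), and its shortfall $\bar q-\partial\theta$ is $O(1/n)$ on $Z(6)$.

For $k=1,\dots,d$ in turn, let $g$ be the $k$th coordinate of the current shortfall, and add $(W_ig)\e_k$ to each $\theta_i$, using the operators for $(N,k,R^*)$. This removes the $k$th shortfall at good profiles and, by triangularity, leaves the earlier ones unchanged. The final field $\theta^*$ therefore satisfies (ii). It satisfies (i) by Lemma~\ref{lem:block}(iv). For $t\in Z(2)$, the corrections use only profiles within distance $dR^*$ of $t$, all of which lie in $Z(6)$. By Lemma~\ref{lem:block}(iii) and induction on $k$, the shortfalls used are $O_{R^*}(1/n)$ and the corrections are $O_{R^*}(1/n^2)$. For large $n$ the corrections total at most $1/n$, so (iii) persists.
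\end{proof}

\paragraph{From approximate to exact equal treatment.}
The difference $\theta^*-\theta^1$ is small on $Z(2)$, but it balances only at some profiles. The next lemma turns such a field into a trade while leaving most of its values intact. Fix disjoint sets $H_1,\dots,H_d,H'_1,\dots,H'_d$ of $\lfloor n/(2d)\rfloor$ agents each. Call $t$ \emph{block-good} if it is both $(H_k,k,R)$-good and $(H'_k,k,R)$-good for every $k\le d$.

\begin{lemma}\label{lem:project}
There is a linear map $\Pi$ from fields to trades such that:
\begin{enumerate}
\item[(i)] $\|\Pi\Gamma\|=O_R(\|\Gamma\|)$, and $\Pi\Gamma(t)$ depends only on the values of $\Gamma$ within distance $2dR$ of $t$.
\item[(ii)] If $t$ is block-good and $\partial\Gamma=0$ within distance $dR$ of $t$, then $\Pi\Gamma(t)=\Gamma(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H=H_1\cup\dots\cup H_d$. For $h\in H_k$, let $W_h$ be the operator for $(H_k,k,R)$, applied to vectors coordinatewise. By Lemma~\ref{lem:block}(iii), it commutes with the operators of the other blocks and with multiplication by any function of reports outside $H_k$. It also preserves independence from any report outside $H_k$.

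For $Q=(h_1,\dots,h_d)\in H_1\times\dots\times H_d$, put $W_Q=W_{h_1}\cdots W_{h_d}$. Then $W_Qg$ depends on none of $t_{h_1},\dots,t_{h_d}$. Let $A_Q(t)$ be the matrix whose $k$th column is the $k$th column of $B(t_{h_k})$. It is triangular, so $\det A_Q=\prod_k\alpha_k(t_{h_k})$. Define
\[
Eg=\sum_Q(\det A_Q)\,W_Qg=\Big(\prod_{k=1}^d\ \sum_{h\in H_k}\alpha_k(t_h)W_h\Big)g .
\]
By Lemma~\ref{lem:block}(ii), $Eg(t)=g(t)$ whenever $t$ is $(H_k,k,R)$-good for all $k$.

For $g:\D^N\to\mathbb R^d$, define $Sg$ to be zero for agents outside $H$, and
\[
(Sg)_h=\e_k\sum_{Q:\ h_k=h}\big(\adj(A_Q)\,W_Qg\big)_k\qquad(h\in H_k).
\]
The $k$th row of an adjugate does not involve the $k$th column of the matrix. Hence $(Sg)_h$ does not depend on $t_h$, and $Sg$ is a field. By Cramer's rule,
\[
\partial Sg=\sum_QA_Q\adj(A_Q)\,W_Qg=Eg .
\]
Suppose a field $Y$ is zero for the agents in $H$. Applying $E$ to each $Y_i$ gives a field $EY$ with $\partial EY=E\partial Y$. Therefore $EY-S\partial Y$ is a trade. Define $E'$ and $S'$ in the same way from $H'_1,\dots,H'_d$.

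Now write $\Gamma=\Gamma^{\rm in}+\Gamma^{\rm out}$, separating the agents inside and outside $H$. The field $Y=\Gamma^{\rm in}+S\partial\Gamma^{\rm out}$ is zero for agents outside $H$, and in particular for those in the sets $H'_k$. So
\[
\Pi\Gamma=(E\Gamma^{\rm out}-S\partial\Gamma^{\rm out})+(E'Y-S'\partial Y)
\]
is a sum of two trades. The operator $\partial$ has norm at most $n$. By Lemma~\ref{lem:block}(iii), $E$ and $E'$ have norm $O_R(1)$, while $S$ and $S'$ have norm $O_R(n^{d-1}\cdot n^{-d})$. Each of these four operators uses only values within distance $dR$. This proves (i).

At a block-good $t$, the formula reduces to $\Pi\Gamma(t)=\Gamma(t)-S'\partial Y(t)$. The last term uses $\partial Y$ only at profiles that are within distance $dR$ of $t$ and agree with $t$ on $H$. At these profiles, $\partial Y=\partial\Gamma^{\rm in}+E\partial\Gamma^{\rm out}=\partial\Gamma$. This proves (ii).
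\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Define a field $\Gamma$ by
\[
\Gamma_i(t)=\begin{cases}\theta^*_i(t)-\theta^1_i(t)&\text{if $(s,t_{-i})\in Z(2)$ for every $s\in\D$,}\\ 0&\text{otherwise.}\end{cases}
\]
By Lemmas~\ref{lem:first} and~\ref{lem:symmetric}, $\|\Gamma\|=O(\sqrt\delta)$. So $\Pi\Gamma$ has norm $O_R(\sqrt\delta)$ and vanishes outside $Z(3)$. We use the trade $\Delta=\Delta^1+\Pi\Gamma$.

On $Z(6)\setminus Z(3)$ we have $\theta^0+\Delta=\theta^1$. These are offers, and they satisfy \eqref{eq:hall} by \eqref{eq:slack}. On $Z(3)$ we have $\theta^0_i+\Delta_i=\tau(t)+O_R(\sqrt\delta)$. Consecutive terms of $0,\tau_1(t),\dots,\tau_d(t),1$ are at least $\gamma-O(\delta)$ apart, so for small $\delta$ these vectors are offers, and \eqref{eq:slack} applies with $\beta=1$. Doing this for every chain yields, as shown above, a strategyproof and ordinally efficient mechanism. It depends on $q$ and $\gamma$, but not on $p$.

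Now draw the types from some $p\in\mathcal R$, and consider the event that
\begin{enumerate}
\item $\dev(t,p)\le\delta$;
\item $t$ is block-good; and
\item for each $k\le d$, the number of agents reporting $s_k$ differs by more than $dR$ from every multiple of $R^*$.
\end{enumerate}
By Hoeffding's inequality and a union bound, the first condition and the lower bounds on the block counts fail with probability $o(1)$. Each count in the last two conditions is binomial, with at least $n/(3m)$ trials and success probability in $[\gamma,1-\gamma]$. Its residue modulo a fixed integer therefore tends to the uniform distribution, uniformly in $p$. By \eqref{eq:moduli}, the event has probability at least $1-\gamma$ for large $n$. (If $d=0$, the first condition alone suffices.)

On this event, take any profile within distance $dR$ of $t$. It is $(N,k,R^*)$-good for all $k$, and it lies in $Z(2)$ together with all its neighbors. At this profile $\Gamma=\theta^*-\theta^1$, and hence $\partial\Gamma=\bar q-\bar q=0$. By Lemma~\ref{lem:project}(ii), $\Pi\Gamma(t)=\Gamma(t)$, so the offers made at $t$ are exactly $\theta^*(t)$. Also $\min_s\hat p(s)\ge\frac12\min_sp(s)$. Properties (a)--(c) now follow from Lemma~\ref{lem:symmetric} and \eqref{eq:menu}, with $C=2C'$.
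\end{proof}

\subsection{Impossibility Results}
We return to the three uniform preferences used by Sethuraman and Ye~\cite{SY}. In this subsection $O=\{o_1,o_2,o_3\}$, and $\D$ contains the following types, where braces denote indifference:
\[
\text{I}:\ o_1,\ o_2,\ o_3\qquad\qquad \text{II}:\ o_1,\ \{o_2\ o_3\}\qquad\qquad \text{III}:\ \{o_1\ o_2\},\ o_3 .
\]
We use only profiles of these types, and write $n_1,n_2,n_3$ for their counts. Put $x_i=P_i(o_1)$ and $y_i=P_i(o_1)+P_i(o_2)$. Under a strategyproof mechanism, $x_i$ is the same whether $i$ reports I or II, and $y_i$ is the same whether she reports I or III. Ordinal efficiency rules out improving exchanges between two agents, which gives:
\begin{enumerate}
\item[(E1)] If an agent of type III holds some of $o_1$, then no agent of type I or II holds any of $o_2$.
\item[(E2)] If an agent of type I or III holds some of $o_3$, then no agent of type II holds any of $o_2$.
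\end{enumerate}

The first result shows that the exceptional profiles in Theorem~\ref{thm:main} cannot be avoided, even if equal treatment is required only approximately. Its bound is $0.35$ whenever $q$ is proportional to $(1,100,10)$.

\begin{theorem}\label{thm:worst}
On this domain, every strategyproof and ordinally efficient mechanism has a profile at which two agents of the same type receive one of their upper sets with probabilities that differ by at least
\[
\frac12-\frac{q_1}{q_3}-\frac{q_3}{2q_2}.
\]
\end{theorem}
\begin{proof}
Let $u=q_1+q_2$. We first show that at some profile with $n_1\ge1$ and $n_3\le u$, an agent of type III holds some of $o_1$. Suppose not. Let $X(l,r)$ and $Y(l,r)$ be the averages of $x_i$ and $y_i$ over all agents $i$ and all profiles in which $i$ reports I, $n_2=l$, and $n_3=r$. Terms with coefficient zero are omitted below. For $r\le u$ and $l<n-r$, accounting for $o_1$ gives
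\[
lX(l-1,r)+(n-r-l)X(l,r)=q_1 .
\]
By induction on $l$, we get $X(l,r)=q_1/(n-r)$.

Now consider the profiles with $n_2=q_3$. If an agent of type II held some of $o_2$, an agent of another type would have to hold some of $o_3$, contrary to (E2). Accounting for $o_1$ and $o_2$ together therefore gives
\[
\frac{q_3q_1}{n-r}+(u-r)Y(q_3,r)+rY(q_3,r-1)=u\qquad(r=0,\dots,u).
\]
Multiply by $(-1)^r\binom ur$ and sum over $r$. The terms in $Y$ cancel and the right side vanishes, so
\[
0=\sum_{r=0}^u(-1)^r\binom ur\frac1{n-r}=\int_0^1w^{q_3-1}(w-1)^u\,dw .
\]
This is impossible, since the integrand has constant sign and is nonzero on $(0,1)$.

Take a profile of the kind just found. By (E1), the agents of type III hold all of $o_2$, so $n_3\ge q_2$. Also $n_1+n_2\ge q_3$. Let $i$ be an agent of type I with the least $x_i$, and put $z=x_i=y_i$. Let $\eta$ be the largest difference in the probability of an upper set between equals, over all profiles.

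If $n_1\ge q_3/2$, then $z\le2q_1/q_3$. Otherwise $n_2>q_3/2$, and we let $i$ report II. She keeps $x_i=z$, while some other agent of type II has at most $2q_1/q_3$ of $o_1$. In both cases $z\le\eta+2q_1/q_3$. If instead $i$ reports III, she keeps $y_i=z$, while some other agent of type III has at most $q_3/q_2$ of $o_3$. Thus $z\ge1-q_3/q_2-\eta$. The two bounds on $z$ give the result.
\end{proof}

The same proof applies to strict preferences, with II replaced by $o_1,o_3,o_2$ and III by $o_2,o_1,o_3$.

Finally, equal treatment in Theorem~\ref{thm:main} cannot be strengthened to envy-freeness, and the order of the bound in (b) is optimal. The market below is regular on the domain $\{\text{I},\text{II},\text{III}\}$: the objects close one at a time, at times $3/8$, $9/16$, and $1$.

\begin{theorem}\label{thm:envy}
Let $n$ be a multiple of $4$, let $q=(n/4,n/4,n/2)$, and let the types be drawn independently and uniformly from $\{\mathrm{I},\mathrm{II},\mathrm{III}\}$. Every strategyproof and ordinally efficient mechanism has envy greater than $1/(15n)$ with probability at least $1/2-o(1)$.
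\end{theorem}
\begin{proof}
Let $\zeta=1/(15n)$. Call a profile \emph{fair} if each count is within $n^{2/3}$ of $n/3$ and the envy is at most $\zeta$. At a fair profile, the values $x_i$ of the agents of types I and II are within $\zeta$ of one another, so they are at most $3/8+o(1)$. The values $y_i$ of the agents of types I and III are also within $\zeta$ of one another, so they are at most $3/4+o(1)$. They are at least $1/2-\zeta$, because the average of $y_i$ over all agents is $1/2$. Thus, for large $n$, agents of type I hold both $o_2$ and $o_3$. By (E1) and (E2), type III holds no $o_1$ and type II holds no $o_2$. It follows that, for each agent of type I or III, $y_i$ is within $2\zeta$ of
\[
\frac1{n_1+n_3}\Big(\frac n2-\frac{n_2}{n_1+n_2}\cdot\frac n4\Big).
\]
When an agent switches from III to I, this expression rises by $(9/32+o(1))/n>4\zeta$, but her $y_i$ does not change. So two profiles related by such a switch cannot both be fair.

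Draw $t$, and obtain $t'$ by switching a uniformly chosen agent of type III, if there is one, to type I. A profile with all counts within $n^{2/3}$ of $n/3$ occurs as $t'$ with probability $3^{-n}n_1/(n_3+1)=(1+o(1))3^{-n}$. Hence $t'$ is fair with the same probability as $t$, up to $o(1)$. These two events are disjoint, so $t$ is fair with probability at most $1/2+o(1)$. The condition on the counts fails with probability $o(1)$, and the theorem follows.
\end{proof}

\end{document}
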